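# Limits of Separability and Global Solvability for Variational Bayesian Low-rank Subspace Clustering with a Rescaled Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) low-rank subspace clustering can be solved globally because its free energy separates into small subproblems. This was shown for a dictionary equal to the data. In this paper, we determine how far the separation extends. We consider square data consisting of $R$ copies of one cluster of $n$ samples, placed in mutually orthogonal subspaces, with known noise variance and learned hyperparameters. We first prove that separation survives whenever the row Gram matrices of the data and the dictionary commute. We then show that, in the worst case, it is destroyed by rescaling the dictionary words by factors arbitrarily close to one. No computable function of the input bounds the number of clusters that a good VB solution must link. As $R\to\infty$, neither the normalized free energy gain nor the fraction of retained components can be computed within any computable factor $n^{o(1)}$. For one fixed $n$, the limiting gain cannot be computed to a prescribed precision. The proofs embed a quantum graph parameter into the free energy and apply the theorem MIP\* = RE.

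## 1 Introduction

Low-rank subspace clustering (LRSC) expresses a data matrix $Y$ as $DX$, with a dictionary $D$ and a low-rank coefficient matrix $X$, and clusters the samples by using $X$ as an affinity [6, 10]. Its variational Bayesian (VB) version chooses the rank automatically [1], at the price of a non-convex objective.

Nakajima et al. [14] gave a global solver for $D=Y$. Their central result is that a global solution is diagonal in the singular basis of $Y$, so that the problem splits into small polynomial systems. An analytic solution was already known for fully-observed matrix factorization and for reduced-rank regression with whitened inputs [13]. It is natural to hope that other dictionaries only require larger subproblems.

We show that this hope fails for a very small change of the model: $D=YW$, where $W$ is diagonal and arbitrarily close to the identity. Equivalently, $D=Y$, but the prior variances differ slightly between words. Our data consist of $R$ identical clusters in mutually orthogonal subspaces. The matrices are square, the noise variance is given, and the hyperparameters are learned.

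Convex LRSC treats such clusters independently. We prove that VB does so too if $YY^\top$ and $DD^\top$ commute (Theorem 1). For $D=YW$, however, there are instances on which VB must link more clusters than any given computable bound, or else lose almost all of its gain in free energy (Theorem 2). The large-$R$ limits of the gain and of the normalized rank cannot be approximated by any algorithm within a computable subpolynomial factor (Theorem 3). Computing the limiting gain to a prescribed precision is impossible even for one fixed cluster size (Theorem 4).

Related matrix optimization problems are known to be NP-hard [9]. That leaves room for a computable large-size limit, which we exclude. Undecidable large-size limits are familiar in physics [4]. Our source of undecidability is MIP\* = RE [8, 2]. We use projective packings [17] and the game graph of [11], whose gapped analysis is in [12]. Fixed-size undecidability was proved in [7] for *exact* membership in sets of quantum correlations. We need a version with a gap, and prove it in Section 4.4. The device of determining a large matrix algebra by a few generators also appears in [16]. Our main new step is the embedding of packings into the VB free energy (Lemmas 2 and 3).

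## 2 Background

In this section, we define the model, the data, and the packing problem. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Variational Bayesian Low-rank Subspace Clustering

Let $Y,D\in\mathbb R^{M\times M}$ and $A,B\in\mathbb R^{M\times H}$. The model of [14] is
$$p(Y|A,B)=(2\pi\sigma^2)^{-M^2/2}\exp\Big(-\tfrac1{2\sigma^2}\|Y-DBA^\top\|_F^2\Big),$$
where $D$ is treated as a constant. The rows of $A$ and $B$ have independent priors $\mathcal N(0,C_A)$ and $\mathcal N(0,C_B)$, with $C_A,C_B$ diagonal and positive definite. The free energy is
$$F=\Big\langle\log\frac{r(A)r(B)}{p(Y|A,B)p(A)p(B)}\Big\rangle_{r(A)r(B)} .$$

A *solution* is a choice of $0\le H\le M$, $r(A)$, $r(B)$, $C_A$ and $C_B$ with finite $F$. It is *global* if it minimizes $F$. Taking $H<M$ corresponds to pruning components of the full-rank model. The estimator is $\widehat X=\widehat B\widehat A^\top$, where hats denote means, and the affinity is $\mathrm{abs}(\widehat X)+\mathrm{abs}(\widehat X^\top)$.

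Let $F_0$ be the free energy for $H=0$. We call $\Delta=2(F_0-F)/M$ the *gain* of a solution.

### 2.2 Replicated Data

An *instance* is a pair $(Y,D)$ of invertible $n\times n$ matrices. Its $R$-fold replica has data $Y\otimes I_R$, dictionary $D\otimes I_R$, size $M=nR$, and noise variance $\sigma^2=1/M$. The samples form $R$ clusters, which span mutually orthogonal subspaces. We omit "$\otimes I_R$" when it is clear. Define
$$\gamma_R=\max\Delta/M,\qquad\gamma_\infty=\lim_{R\to\infty}\gamma_R .$$
We show in Section 3.1 that the maximum and the limit exist.

The *width* of a solution is the least $r$ such that the clusters can be partitioned into groups of at most $r$ clusters, with $\widehat X$ vanishing between groups. Convex LRSC, which minimizes $\|Y-DX\|_F^2$ plus a multiple of the trace norm of $X$, has width one. Indeed, its minimizer is unique, and hence commutes with $I_n\otimes O$ for every orthogonal $O$.

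Fix a rational $\varepsilon_0\in(0,1)$ throughout. An *$\varepsilon_0$-instance* has a rational $Y$ with condition number at most $1+\varepsilon_0$, and $D=YW$ with $W$ rational, diagonal, and $\|W-I\|\le\varepsilon_0$.

### 2.3 Projective Packings

A *pattern* is a symmetric rational matrix $C$ of size $n=md$, divided into $d\times d$ blocks $C_{uv}$ with $C_{vv}=0$. The adjacency matrix of a graph is a pattern with $d=1$. Define
$$\alpha(R,\kappa)=\frac1R\max\Big\{\sum_v\mathrm{tr}P_v-\kappa\sum_{u,v}\|P_uC_{uv}P_v\|_F^2\Big\},$$
where $P_1,\dots,P_m$ range over real orthogonal projections of size $dR$. For $\kappa=\infty$, we require $P_uC_{uv}P_v=0$. Put
$$\alpha^-=\lim_{R\to\infty}\alpha(R,\infty),\qquad\alpha^+=\inf_{\kappa<\infty}\sup_R\alpha(R,\kappa).$$
Since $R\alpha(R,\infty)$ is superadditive, the limit exists and equals the supremum.

To bound $\alpha^+$, we use tracial ultraproducts $(\mathcal U,\tau)$ of matrix algebras. Such an algebra consists of bounded sequences of matrices, modulo those whose normalized Frobenius norm tends to zero along an ultrafilter. We use three standard facts:

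- $\mathcal U$ is a von Neumann algebra with a faithful trace $\tau$.
- Finite partitions of unity into projections lift to such partitions in the matrix algebras.
- Every nonzero corner $P\mathcal UP$ is again such an ultraproduct.

A *packing in $\mathcal U$* is a family of projections $P_v\in M_d(\mathcal U)$ with $P_uC_{uv}P_v=0$. Its *value* is $\sum_v(\mathrm{tr}\otimes\tau)(P_v)$. Taking near-maximizers for $\kappa=1,2,\dots$ shows that
$$\text{some ultraproduct contains a packing of value at least }\alpha^+.\tag{1}$$

## 3 Separability of the Global Solution

In this section, we first eliminate the covariances from the free energy. Then we prove the positive result and state the lower bounds.

### 3.1 Reduced Free Energy

For $t\ge0$, define
$$Q(t)=Y^\top tDD^\top(I+tDD^\top)^{-1}Y,\qquad\ell(t)=\tfrac1n\log\det(I_n+tDD^\top),$$
$$\Psi(t)=t(I+tD^\top D)^{-1}D^\top Y .$$
For $A=(a_1,\dots,a_H)$ with $\|A\|<1$, put
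$$\Phi(A,\mathbf t)=\log\det(I-A^\top A)+\sum_h\big(a_h^\top Q(t_h)a_h-\ell(t_h)\big).$$
Let $g(a,t)$ denote $\Phi$ for a single column.

**Lemma 1.** *For every solution, there are $\mathbf t>0$ and a factorization $\widehat X=\widehat B\widehat A^\top$ with $H$ columns and $\|\widehat A\|<1$, such that*
$$\Delta\le\Phi(\widehat A,\mathbf t)-\|D(\widehat B-B^*)\|_F^2,\qquad b_h^*=\Psi(t_h)\widehat a_h .$$
*Conversely, every $(\widehat A,\mathbf t)$ with $\|\widehat A\|<1$, $\mathbf t>0$ and $H\le M$ comes from a solution with $\widehat B=B^*$ and $\Delta=\Phi$.*

*Proof.* Finiteness of $F$ implies that $r(A)$ and $r(B)$ have densities and second moments. Substituting $A\to AS$ and $B\to BS^{-\top}$ in both the trial distribution and the priors preserves $F$ and $\widehat X$. Choose $S$ so that $\langle A^\top A\rangle=I$ and $C_B=\mathrm{diag}(t_h/M)$. The new $C_A$ need not be diagonal. Writing $\mathrm{KL}_A,\mathrm{KL}_B$ for the divergences from the priors, we have
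$$\Delta=\sum_h\big\langle2\widehat a_h^\top Y^\top Db_h-\|Db_h\|^2\big\rangle-\tfrac2M\mathrm{KL}_B-\tfrac2M\mathrm{KL}_A .$$

Let $\Sigma=I-\widehat A^\top\widehat A\succ0$. The Gaussian entropy bound gives
$$2\mathrm{KL}_A\ge M\log\det C_A+\mathrm{tr}\,C_A^{-1}-M\log\det(\Sigma/M)-MH\ge-M\log\det\Sigma .$$
Equality holds for $C_A=I/M$ and independent Gaussian rows with covariance $\Sigma/M$.

Let $r^*(B)$ have independent Gaussian columns with means $b_h^*$ and precisions $M(D^\top D+t_h^{-1}I)$. Completing the square shows that the terms involving $B$ equal
$$\sum_h\big(\widehat a_h^\top Q(t_h)\widehat a_h-\ell(t_h)\big)-\tfrac2M\mathrm{KL}(r(B)\,\|\,r^*(B)).$$
The subtracted term is at least $\|D(\widehat B-B^*)\|_F^2$, and vanishes for $r=r^*$. $\square$

By Fischer's determinant inequality, deleting column $h$ increases $\Phi$ by at least $-g(a_h,t_h)$. In particular, columns with $t_h=0$ can be deleted. Also, $\Phi\to-\infty$ as $\|A\|\to1$ or $t_h\to\infty$. Hence global solutions exist, and $M\gamma_R=\max\Phi$.

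Direct sums show that $R\gamma_R$ is superadditive. Hadamard's inequality gives $\gamma_R\le\max g$, which does not depend on $R$. Thus $\gamma_\infty=\sup_R\gamma_R$ exists.

### 3.2 Commuting Dictionaries

The diagonality proved in [14] extends as follows.

**Theorem 1.** *Suppose that $YY^\top$ and $DD^\top$ commute. Then $\gamma_R=\gamma_1$ for all $R$. Moreover, some global solution has width one, and its $\widehat a_h$ lie along distinct right singular vectors of the data.*

*Proof.* There is an orthonormal basis of right singular vectors, each supported in one cluster, in which $Q(t)=\mathrm{diag}(q_1(t),\dots,q_M(t))$ for all $t$. Let
$$\psi(q)=\max_{0\le\rho<1}\{\log(1-\rho)+\rho q\},\qquad\beta_i=\max_{t\ge0}\{\psi(q_i(t))-\ell(t)\}\ge0 .$$
Using one column for each $i$ with $\beta_i>0$ gives a solution of width one with gain $\sum_i\beta_i$. This gain is proportional to $R$, so it remains to show that it is optimal.

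For $q\ge1$, we have $\psi(q)=q-1-\log q$. Its inverse $f:[0,\infty)\to[1,\infty)$ is the increasing limit of the iteration $f_0=1$, $f_{j+1}(y)=1+y+\log f_j(y)$. Since $\log$ is operator monotone and operator concave, $f$ is operator concave.

Put $\beta=\mathrm{diag}(\beta_i)$ and $\Lambda=\mathrm{diag}(\ell(t_h))$, and take an SVD $A=\sum_{k=1}^Hs_ku_kv_k^\top$. The compression of $\beta\otimes I+I\otimes\Lambda$ to the orthonormal vectors $u_k\otimes v_k$ is diagonal, with entries $y_k=u_k^\top\beta u_k+v_k^\top\Lambda v_k$.

Davis's inequality [5] states that $V^\top f(S)V\preceq f(V^\top SV)$ for an isometry $V$ and an operator concave $f$. Therefore
$$\sum_{i,h}q_i(t_h)A_{ih}^2\le\sum_{i,h}f(\beta_i+\ell(t_h))A_{ih}^2\le\sum_ks_k^2f(y_k).$$
It follows that $\Phi\le\sum_k\psi(f(y_k))-\mathrm{tr}\Lambda=\sum_ku_k^\top\beta u_k\le\sum_i\beta_i$. $\square$

### 3.3 Rescaled Dictionaries

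Let $\varphi(n)\ge1$ be any computable rational-valued function with $\varphi(n)=n^{o(1)}$.

**Theorem 2.** *For every computable function $r(Y,D)$, there is an $\varepsilon_0$-instance with $\gamma_\infty>0$ and the following property. For all sufficiently large $R$, every solution of width at most $r(Y,D)$ has less than $1/\varphi(n)$ of the optimal gain.*

**Theorem 3.** *No algorithm, given an $\varepsilon_0$-instance with $\gamma_\infty>0$, always outputs a rational $x$ such that $\gamma_\infty\in[x/\varphi(n),\,x\varphi(n)]$. Nor can an algorithm guarantee that, for infinitely many $R$, some global solution has $\mathrm{rank}(\widehat X)/M$ in this interval.*

**Theorem 4.** *There is an absolute constant $n_0$ such that no algorithm, given an $\varepsilon_0$-instance of size $n_0$ and a positive rational tolerance, computes $\gamma_\infty$ within that tolerance.*

Theorem 2 excludes a decomposition into independent groups of clusters of any computable size, even approximately. Theorem 4 excludes any description of $\gamma_\infty$ that can be evaluated numerically to a prescribed precision.

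## 4 Construction of Hard Instances

We first design an instance on which a single component is profitable only near prescribed subspaces. The term $\log\det(I-A^\top A)$ then forces the profitable components to be nearly orthogonal, which produces a packing.

### 4.1 A Single Component

The function $-2\log(1-x)/x^2=\sum_{j\ge1}2x^{j-2}/j$ is strictly convex on $(0,1)$. Let $\rho_*$ be its minimizer and $\lambda$ its minimum. Elementary evaluation gives
$$0.7<\rho_*<0.75,\qquad\lambda\rho_*(1-\rho_*)=1,\qquad4<\lambda<5 .$$
The constant $\lambda$ is the pruning threshold of empirical VB factorization of a square matrix [15].

For a pattern $C$, fix a rational $c>0$ with $\|cC\|\le1/2$.

**Lemma 2.** *Given $C$ and a rational $\xi\in(0,1)$, one can compute an $\varepsilon_0$-instance of size $n=md$ with $D^\top D\succeq I$, and a rational $\delta\in(0,\xi/4]$, with the following property. There is an $n\times n$ matrix $U=(U_1,\dots,U_m)$ with $U^\top U=I+cC$ such that, for every $R$:*

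*(i) For each $v$, there are $\rho\in(0,1)$ and $t>0$ such that $g(\sqrt\rho\,z,t)\ge(1-\xi)\delta$ for all unit vectors $z$ in the range of $U_v\otimes I_R$.*

*(ii) For each $(a,t)$, there is a vector $z$, either zero or a unit vector in one of these ranges, such that*
$$g(a,t)\le(1+\xi)\delta\|z\|^2-\tfrac\delta\xi e,\qquad e=\|a-\sqrt{\rho_*}z\|^2+\|\Psi(t)a-\rho_*a\|^2 .$$

*Proof.* Write $a=\sqrt\rho\,y$ with $\|y\|=1$, and put
$$s=\frac{\lambda t}{1+\lambda t},\qquad w=s-\rho_*,\qquad\omega=|\rho-\rho_*|+|w| .$$

**Step 1: the unperturbed instance.** For $Y=D=\sqrt\lambda I$, the function $g$ is
$$g_0(\rho,s)=\log(1-\rho)+\log(1-s)+\lambda\rho s .$$
We have $(1-\rho)(1-s)\le(1-\sqrt{\rho s})^2$, with equality only for $\rho=s$. Hence $g_0\le0$, with equality only at $(0,0)$ and $(\rho_*,\rho_*)$. Near the latter point,
$$g_0=-c_1(\rho-\rho_*-\theta w)^2-c_2w^2+O(\omega^3),\tag{2}$$
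where $\theta=(1-\rho_*)/\rho_*<1$, $c_1=\frac12(1-\rho_*)^{-2}$, and $c_2=c_1(1-\theta^2)>0$. By compactness, $g_0\le-c_0\omega^2$ for $s\ge1/10$, with an absolute constant $c_0>0$.

**Step 2: the perturbation.** Take an integer $b\ge\sqrt{12/\xi}$, and set
$$U=(I+cC)^{1/2},\qquad\mu_v=(2v-m-1)b,\qquad T=U\,\mathrm{diag}(\mu_1I_d,\dots,\mu_mI_d)\,U^{-1}.$$
With $\nu=\lambda\rho_*^2$, define symmetric matrices $E$ and $Z$ by
$$\nu E=-c_2(T+T^\top),\qquad\nu Z=c_2(I-T^\top T)-\frac{\rho_*^2\,\mathrm{tr}E^2}{2n}I .$$
Note that $\mathrm{tr}E=0$. For a small rational $\varepsilon>0$, let
$$K=I+\varepsilon E,\qquad J=I+\varepsilon\rho_*E+\varepsilon^2Z,\qquad Y=\sqrt\lambda\,K^{-1/2}J^{1/2},\qquad DD^\top=\lambda K .$$
This determines $g$, which depends on $D$ only through $DD^\top$.

All estimates below are uniform in $R$, $a$ and $t$. Their constants are computable from $C$ and $\xi$, since they come from $c_0$ and from Taylor remainders of explicit functions. A sufficiently small $\varepsilon$ can therefore be computed.

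Using $I+\varepsilon sE=J+\varepsilon wE-\varepsilon^2Z$, we get
$$Q=\lambda sJ^{1/2}(I+\varepsilon sE)^{-1}J^{1/2}=\lambda s\big(I-\varepsilon wE+\varepsilon^2Z+O(\varepsilon^2|w|+\varepsilon^3)\big),$$
$$\ell=-\log(1-s)-\frac{\varepsilon^2s^2\,\mathrm{tr}E^2}{2n}+O(\varepsilon^3).$$
In the perturbation terms, replace $\lambda\rho s$ by $\nu$ and $s^2$ by $\rho_*^2$. Substituting $E$ and $Z$ then gives
$$g=g_0+c_2w^2+c_2\varepsilon^2-c_2\|(\varepsilon T-wI)y\|^2+O\big(\varepsilon(\varepsilon+\omega)^2\big).\tag{3}$$

**Step 3: making $D$ a rescaling of $Y$.** Diagonalize $\lambda Y^{-1}KY^{-\top}=OW^2O^\top$, with $O$ orthogonal and $W$ positive diagonal. The data $YO$ and the dictionary $YOW$ then have $DD^\top=\lambda K$.

Rational orthogonal matrices are dense in the orthogonal group. By enumeration, we can therefore find a rational orthogonal $O$, a rational $Y'$, and a rational positive diagonal $W$ with
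$$\|Y'O^\top-Y\|<\varepsilon^3,\qquad\|Y'W^2Y'^\top-\lambda K\|<\varepsilon^3 .$$
We output $(Y',Y'W)$, and replace $U$ and $T$ by $O^\top U$ and $O^\top TO$.

The formulas
$$Q=sY^\top K((1-s)I+sK)^{-1}Y,\qquad\ell=-\log(1-s)+\tfrac1n\log\det((1-s)I+sK)$$
show that the rounding changes $g$ by $O(\varepsilon^3)$. Thus (3) remains valid. Moreover,
$$W=I+O(\varepsilon),\qquad Y'^\top Y'=\lambda I+O(\varepsilon),\qquad\Psi(t)=sI+O(\varepsilon).$$
For small $\varepsilon$, we have an $\varepsilon_0$-instance with $D^\top D\succeq I$. Choose a rational $\delta=c_2\varepsilon^2+O(\varepsilon^3)$.

**Step 4: the bounds.** For (i), take $w=\varepsilon\mu_v$ and $\rho=\rho_*+\theta w$. Since $Tz=\mu_vz$, Eqs. (2) and (3) give $g=\delta+O(\varepsilon^3)$.

For (ii), note that the choice $z=0$ gives $e\le2\rho$. There are three cases.

If $s\le1/10$, then $Q\preceq I/2$. Hence $g\le-\rho/2$, and $z=0$ works because $\delta/\xi\le1/4$.

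If $s\ge1/10$, Eq. (3) gives $g\le-c_0\omega^2+O(\varepsilon\omega+\varepsilon^2)$. For a sufficiently large constant $c_3$, the condition $\omega\ge c_3\varepsilon$ thus implies $g\le-2\delta/\xi$. Again $z=0$ works.

Finally, suppose $\omega<c_3\varepsilon$, and put $\mu=w/\varepsilon$. By (2) and (3),
$$g\le\delta-\delta\|(T-\mu I)y\|^2+O(\varepsilon^3).$$
Let $\mu_v$ be closest to $\mu$. Write $y=\sum_uU_uy_u$, and let $z$ be a unit vector closest to $y$ in the range of $U_v$. Since $\frac12I\preceq U^\top U\preceq\frac32I$,
$$\|(T-\mu I)y\|^2\ge\frac{b^2}2\sum_{u\ne v}\|y_u\|^2\ge\frac{b^2}3\|y-U_vy_v\|^2\ge\frac{b^2}6\|y-z\|^2\ge\frac2\xi\|y-z\|^2 .$$
Also $e\le2\|y-z\|^2+O(\varepsilon^2)$. This proves (ii) for small $\varepsilon$. $\square$

### 4.2 Many Components

**Lemma 3.** *Given a pattern and rationals $\kappa,\eta>0$, one can compute an $\varepsilon_0$-instance of the same size and a rational $\delta>0$ such that, for every $R$:*

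*(a) The optimal gain is at least $\delta R(\alpha(R,\infty)-\eta)$.*

*(b) Every solution of width at most $r$ has $\Delta\le\delta R(\max_{r'\le r}\alpha(r',\kappa)+\eta)$.*

*(c) Every global solution satisfies*
$$\alpha(R,\infty)-\eta\le\mathrm{rank}(\widehat X)/R\le\sup_{r'}\alpha(r',\kappa)+\eta .$$

*Proof.* Apply Lemma 2 with a small $\xi$. In this proof, the implied constants are computable from $C$ alone.

For (a), take projections attaining $\alpha(R,\infty)$. Let $x$ run through an orthonormal basis of the range of each $P_v$. The vectors $U_vx$ are orthonormal, because $U_u^\top U_v=cC_{uv}$ for $u\ne v$. Using them in Lemma 2(i) gives
$$\Phi\ge(1-\xi)\delta R\,\alpha(R,\infty).\tag{4}$$

Now consider any solution with $\Delta\ge0$, since (b) is trivial otherwise. Represent it as in Lemma 1. Assign $z_h$ and $e_h$ to column $h$ by Lemma 2(ii), and let $k$ be the number of nonzero $z_h$.

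Let $N$ be the off-diagonal part of $\widehat A^\top\widehat A$. On $\{0\prec\Sigma\preceq I\}$, the function $\log\det\Sigma$ is 1-strongly concave in the Frobenius norm. Expanding it around the diagonal of $I-\widehat A^\top\widehat A$ gives $\Phi\le\sum_hg(\widehat a_h,t_h)-\frac12\|N\|_F^2$. Consequently,
$$0\le\Delta\le(1+\xi)\delta k-\frac\delta\xi\sum_he_h-\frac12\|N\|_F^2-\|\widehat B-B^*\|_F^2 .\tag{5}$$
Since $k\le nR$ and $\delta\le\xi/4$, each of $\sum_he_h$, $\|N\|_F^2$ and $\|\widehat B-B^*\|_F^2$ is $O(\xi R)$.

Write $\approx$ for equality up to $O(\sqrt{\xi R})$ in the Frobenius norm. This relation is preserved under multiplication by matrices of bounded operator norm. We have shown that
$$\widehat A\approx\sqrt{\rho_*}(z_1,\dots,z_H),\qquad\widehat B\approx\rho_*\widehat A,\qquad\widehat A^\top\widehat A\approx\rho_*\,\mathrm{diag}(\|z_h\|^2).\tag{6}$$

Let $A_v$ consist of the $k_v$ columns whose $z_h$ is a unit vector in the range of $U_v$. Put $V_v=\rho_*^{-1/2}U_v^\top A_v$, which has bounded operator norm. Then $A_v\approx\sqrt{\rho_*}U_vV_v$, and (6) implies
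$$V_v^\top V_v\approx I_{k_v},\qquad V_u^\top C_{uv}V_v\approx0,\qquad\widehat X\approx\rho_*^2\sum_vU_vV_vV_v^\top U_v^\top .$$

We now read a packing off $\widehat X$ itself. Let $M_v$ be the symmetric part of the $v$-th diagonal block of $\rho_*^{-2}U^{-1}\widehat XU^{-\top}$, so that $M_v\approx V_vV_v^\top$. Let $P_v$ be the spectral projection of $M_v$ for $[1/2,\infty)$.

The matrix $P_v$ is a projection nearest to $M_v$. Also, $V_vV_v^\top$ lies within $\|V_v^\top V_v-I\|_F$ of a projection. Hence $P_v\approx V_vV_v^\top$, which gives
$$P_uC_{uv}P_v\approx0,\qquad\mathrm{tr}P_v=\|P_v\|_F^2=k_v+O(\sqrt\xi R).$$

Suppose that the width is at most $r$. Since $U^{-1}\otimes I_R$ acts within clusters, every $M_v$, and hence every $P_v$, vanishes between the groups. The objective defining $\alpha$ is additive over these groups. Therefore
$$k\le R\Big(\max_{r'\le r}\alpha(r',\kappa)+O\big((1+\kappa)\sqrt\xi\big)\Big).\tag{7}$$
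Together with (5), this proves (b) for small $\xi$.

For (c), a global solution maximizes $\Phi$. A nonzero column with $z_h=0$ would have $g<0$, and deleting it would increase $\Phi$. Thus $\mathrm{rank}\widehat X\le k$, and (7) gives the upper bound.

On the other hand, (6) gives $\widehat A^\top\widehat X\widehat A\approx\rho_*^3\,\mathrm{diag}(\|z_h\|^2)$. By the Eckart–Young theorem, $\mathrm{rank}\widehat X\ge k-O(\xi R)$. Finally, (4) and (5) give $k\ge\frac{1-\xi}{1+\xi}R\,\alpha(R,\infty)$. $\square$

**Example.** There are 18 vectors in $\mathbb R^4$ forming nine orthogonal bases, with each vector in exactly two of the bases [3]. Take their orthogonality graph. An independent set meets each basis at most once, so it has at most four vertices. Hence $\alpha(1,1)\le4$. The projections onto the vectors give $\alpha(4,\infty)\ge18/4$.

Lemma 3 with $\kappa=1$ and $\eta=1/50$ now gives an $\varepsilon_0$-instance with $n=18$. For four clusters, every solution whose affinity keeps the clusters apart has less than 90% of the optimal gain. This example does not use MIP\* = RE.

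### 4.3 Uncomputable Packings

A *game* consists of finite sets of questions and answers, a distribution on question pairs $(x,y)$, and a rule that declares each answer pair winning or losing. A *strategy* assigns to each question a partition of unity $(P_{x,a})_a$ into projections in a complex matrix algebra. It answers $(a,b)$ with probability $\tau(P_{x,a}P_{y,b})$, where $\tau$ is the normalized trace. We use the following form of MIP\* = RE [8], which is contained in [2, Theorem 1.1]:

> From a Turing machine, one can compute a game. If the machine halts, some strategy wins with probability 1. Otherwise, every strategy wins with probability at most 1/2.

**Lemma 4.** *From a Turing machine, one can compute a graph $G$ on $p\ge2$ vertices and an integer $q\ge2$ with the following properties.*

*(i) If the machine halts, there are real projections $P_v$ with $P_uP_v=0$ on edges and $\sum_vP_v=qI$.*

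*(ii) Otherwise, every packing of $G$ in an ultraproduct has value at most $q-\frac14$.*

*The lexicographic powers of $G$ satisfy $\alpha^-(G^j)\ge q^j$ in case (i), and $\alpha^+(G^j)\le(q-\frac14)^j$ in case (ii).*

*Proof.* Add two questions that are never asked, and let $q$ be the number of questions. Following [11], take the pairs $(x,a)$ as vertices. Join two vertices if they are different answers to one question, or losing answers to a question pair that can be asked. Delete vertices with loops. A perfect strategy gives (i), after replacing complex entries by real $2\times2$ blocks.

Suppose that a packing has value greater than $q-\frac14$. Then each projection $1-\sum_aP_{x,a}$ has trace less than $\frac14$. Add it to the projection of an arbitrary answer to $x$. The resulting partitions of unity lose with probability less than $\frac12$. Lifting them to matrices gives a strategy that wins with probability greater than $\frac12$. This proves (ii).

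In $G^j$, two $j$-tuples are adjacent if they are adjacent at their first differing coordinate. Tensor products give the bound in case (i).

In case (ii), take a packing of $G^j$. Let $P_v$ be the join of its projections with first coordinate $v$. The $P_v$ form a packing of $G$. Moreover, the projections with first coordinate $v$ form a packing of $G^{j-1}$ in $P_v\mathcal UP_v$. By induction, the value is at most $(q-\frac14)^{j-1}\sum_v\tau(P_v)\le(q-\frac14)^j$. Now apply (1). $\square$

**Proof of Theorems 2 and 3.** Apply Lemma 3 to the pattern $G^j$, with an integer $\kappa$ and $\eta=\frac12$. The instance has size $n=p^j$. It has $\gamma_\infty>0$, because $\alpha(1,\infty)\ge1$.

We claim that, if either theorem fails, we can compute a real algebraic number $x'$ with
$$\frac{\alpha^--\frac12}{\varphi(n)}\le x'\le\varphi(n)\Big(\sup_R\alpha(R,\kappa)+\frac12\Big).\tag{8}$$

If $x$ approximates $\gamma_\infty$, take $x'=nx/\delta$ and use Lemma 3(a,b). If $x$ approximates the normalized rank, take $x'=nx$ and use Lemma 3(c).

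If Theorem 2 fails for the function $r$, take $x'=\max_{r'\le r(Y,D)}\alpha(r',\kappa)+\frac12$. This number is computable by Tarski's decision procedure, and it satisfies the upper bound in (8). For infinitely many $R$, some solution of width at most $r(Y,D)$ has at least $1/\varphi(n)$ of the optimal gain. Lemma 3(a,b) then gives the lower bound.

Now enumerate all pairs $(j,\kappa)$, and stop when $x'<(q^j-\frac12)/\varphi(p^j)$. If the machine halts, the search never stops. Otherwise, for each $j$, a large $\kappa$ gives
$$x'\le\varphi(p^j)\big((q-\tfrac14)^j+1\big).$$
Since $\varphi(p^j)=e^{o(j)}$, the search stops. Thus the non-halting machines are recursively enumerable, a contradiction. $\square$

### 4.4 Instances of Fixed Size

We now store the whole graph in the rational entries of a pattern of bounded size.

**Lemma 5.** *There are absolute constants $m,d,a_0$ such that, from $(G,q)$ in Lemma 4, one can compute a pattern with $m$ blocks of size $d$ that satisfies $\alpha^-\ge a_0$ in case (i), and $\alpha^+<a_0$ in case (ii).*

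*Proof.* **Step 1: a bounded system of relations.** Number the vertices $0,\dots,p-1$, and let $(A_{ij})$ be the adjacency matrix. We impose five groups of relations on a fixed number of unknown operators.

First, take unknowns $S_1,S_2$, and write $N_j=[S_j,S_j^*]$. Impose
$$[N_j,S_j]=2S_j,\qquad N_j^2+2S_jS_j^*+2S_j^*S_j=p^2-1,\qquad[S_1,S_2]=[S_1,S_2^*]=0 .$$
These are the relations of two commuting copies of $\mathfrak{su}(2)$, with the Casimir value of the $p$-dimensional irreducible representation. A solution in $\mathcal U$ therefore generates a unital copy of $M_p\otimes M_p$. Hence $\mathcal U=M_p\otimes M_p\otimes\mathcal N$, where $\mathcal N\subset\mathcal U$ is its commutant. On the $j$-th factor,
$$N_je_i=(p-1-2i)e_i,\qquad S_j^*e_i=\sqrt{(i+1)(p-1-i)}\,e_{i+1}.$$

Second, put $x_1=2^{-p}$ and $x_2=x_1^p$, and define
$$Z_0=N_1-N_2,\qquad Z_j=N_j-(p-1)+2x_jS_j^*\quad(j=1,2).$$
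For unknowns $G_0,G_1,G_2$, impose $Z_jG_jZ_j=Z_j$ and $(G_jZ_j)^*=G_jZ_j$. Then $K_j=1-G_jZ_j$ is the projection onto $\ker Z_j$. Thus $K_0=\sum_ie_{ii}\otimes e_{ii}\otimes1$. For $j=1,2$, the operator $K_j$ projects the $j$-th factor onto the vector with entries $x_j^i\binom{p-1}i^{1/2}$.

Third, require unknowns $\Pi_1,\Pi_2,\Theta$ to be projections commuting with $N_1$ and $N_2$. Impose also
$$[\Pi_1,S_2]=[\Pi_2,S_1]=0,\qquad(\Pi_1-\Pi_2)K_0=0 .$$
This says that, for some projections $P_i,\theta_{ij}\in\mathcal N$,
$$\Pi_1=\sum_ie_{ii}\otimes1\otimes P_i,\qquad\Pi_2=\sum_j1\otimes e_{jj}\otimes P_j,\qquad\Theta=\sum_{i,j}e_{ii}\otimes e_{jj}\otimes\theta_{ij}.$$

Fourth, let $w_{ij}=4^{-p(i+pj)}\binom{p-1}i\binom{p-1}j$, and impose
$$K_1K_2\Theta K_1K_2=\frac{\sum w_{ij}A_{ij}}{\sum w_{ij}}\,K_1K_2 .$$
Equivalently, $\sum w_{ij}(\theta_{ij}-A_{ij})=0$. In the order of $i+pj$, each weight exceeds the sum of all later weights. Each $\theta_{ij}-A_{ij}$ has norm 0 or 1. Considering the first nonzero term shows that $\theta_{ij}=A_{ij}$ for all $i,j$.

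Fifth, for unknowns $X,X'$, impose
$$\Theta\Pi_1\Pi_2=0,\qquad\Pi_1-q/p=[X,X'] .$$
Then $(P_i)$ is a packing of $G$ with value $p\,\tau(\Pi_1)=q$. In case (ii), the system thus has no solution in any ultraproduct.

In case (i), the displayed formulas give a solution in real matrices. Take for $G_j$ the pseudo-inverse of $Z_j$, and for $X$ the cyclic shift of the first factor. Since $\sum_i(P_i-q/p)=0$, partial sums give a block-diagonal $\Gamma$ with $\Gamma-X^{-1}\Gamma X=\Pi_1-q/p$ and $\|\Gamma\|\le p$. Take $X'=X^{-1}\Gamma$. All unknowns have norm at most an integer $b$ that is computable from $p$.

**Step 2: quadratic relations among unitaries.** Substitute $\frac b2(O+O')$ for each unknown, with $O,O'$ unitary. This preserves solvability in case (i). Indeed, the SVD shows that the direct sum of a real contraction with itself is an average of two real orthogonal matrices.

The system now consists of a fixed number of rational linear equations among words of bounded length in these unitaries and their inverses. Introduce a unitary $O_w$ for each reduced word $w$ up to that length, with the empty word denoted by $0$. Impose $O_w^*O_{wh}=O_0^*O_h$ for each letter $h$, whenever both words are in this set. If $O_0=1$, these relations force $O_w$ to be the corresponding product.

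Pad the index set to $\mathbb F_2^k$, and put $d=2^k$. With $O_0=1$, the system takes the form
$$\sum_{i,l}\Gamma^{(j)}_{il}O_i^*O_l=0\qquad(j=1,\dots,j_0),\tag{9}$$
where the $\Gamma^{(j)}$ are rational, and $d,j_0$ are absolute constants.

**Step 3: relations among projections.** Let $L_l=\mathrm{diag}((-1)^{l\cdot i})_i$ for $l\in\mathbb F_2^k$. Consider partitions of unity $(P_a)_{a\in\mathbb F_2^k}$ into projections in $M_d(\mathcal U)$ that satisfy
$$P_aL_lP_b=0\quad(a\ne b+l),\qquad P_0\Gamma^{(j)}P_0=0 .\tag{10}$$

A real solution of (9) gives a real solution of (10). To see this, stack the matrices $O_i/\sqrt d$ into an isometry $V$, and take $P_a=L_aVV^\top L_a$. The relations follow from $V^\top L_lV=0$ for $l\neq0$ and $V^\top\Gamma^{(j)}V=0$.

Conversely, (10) implies $L_lP_0L_l=P_l$. Summing over $l$ gives $(P_0)_{ii}=1/d$. Since $P_0L_lP_0=0$ for $l\ne0$, we also have $P_0e_{ii}P_0=P_0/d$. Its $(0,0)$ entry shows that $O_i=d(P_0)_{i0}$ satisfies $O_i^*O_i=1$. As $\tau$ is a faithful trace, $O_i$ is unitary, and $O_0=1$. The $(0,0)$ entry of $P_0\Gamma^{(j)}P_0=0$ is then (9).

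**Step 4: the pattern.** Use one master layer of $d$ blocks, indexed by $a\in\mathbb F_2^k$. For each equation $P_a\Gamma P_b=0$ in (10), add two more layers with the same indices. Define the pattern as follows.

- Put $I_d$ between different indices within each layer.
- Put $I_d$ between each index of the master layer and the different indices of every other layer.
- For each equation, put $\Gamma$ between index $a$ of its first layer and index $b$ of its second layer, and $\Gamma^\top$ in the transposed position.

All other blocks are zero. Let $a_0$ be $d$ times the number of layers.

Each layer contributes at most $d$ to the value of a packing. At value $a_0$, every layer is therefore a partition of unity. The second rule then makes every layer equal to the master layer, and the third rule gives (10). Conversely, copying a solution of (10) into all layers gives value $a_0$.

Hence $\alpha^-\ge a_0$ in case (i). In case (ii), no ultraproduct contains a packing of value at least $a_0$, so (1) gives $\alpha^+<a_0$. $\square$

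**Proof of Theorem 4.** Let $n_0=md$, with $m,d$ from Lemma 5, and suppose that an algorithm exists. For $j=1,2,\dots$, apply Lemma 3 to the pattern of Lemma 5 with $\kappa=j$ and $\eta=1/j$. Compute $n_0\gamma_\infty/\delta$ within $1/j$, and stop if the result is less than $a_0-2/j$.

If the machine halts, Lemma 3(a) shows that we never stop. Otherwise, by Lemma 3(b), the result is at most $\sup_R\alpha(R,j)+2/j$. This tends to $\alpha^+<a_0$, so we stop. Again the non-halting machines would be recursively enumerable. $\square$

## 5 Conclusion

In this paper, we examined the separability that underlies the global solver for VB-LRSC. For square replicated data with known noise variance, it holds for every commuting dictionary. An arbitrarily small rescaling of the words can remove it completely. Good solutions may then have to link an uncomputably large number of mutually orthogonal clusters, and the limiting free energy gain is not a computable function of the instance.

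These are worst-case results about the large-size limit. Each finite problem can still be solved to any precision by exhaustive search. Our instances lie near the pruning threshold, so their normalized gain is small, although it stays positive as $R\to\infty$.

Three questions remain open. We have not treated an estimated noise variance, and we have not tried to minimize $n_0$. Finally, $R$ orthogonal copies of the best single component show that $\frac1n\max g\le\gamma_\infty\le\max g$. A polynomial approximation factor is therefore attainable, and we do not know its best exponent.
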